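\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tr}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}
\title{The Distributed Information Bottleneck Region from a Single Hashing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed Information Bottleneck problem, $K$ encoders separately describe conditionally independent views $X_1,\ldots,X_K$ of a target $Y$, and the descriptions are scored by their joint mutual information with $Y$. Estella Aguerri and Zaidi characterized the optimal relevance-complexity tradeoff by appealing to the Courtade--Weissman solution of the CEO problem under logarithmic loss. That solution rests on the Berger--Tung coding theorem and on an analysis of the extreme points of a polyhedron. We give a short, self-contained proof that needs neither. Each encoder hashes the output of its test channel, and the claimed bound appears directly as the difference between the entropy of the hashes and a conditional entropy. The only random coding estimate is one application of Jensen's inequality to a collision probability, and nothing is decoded. The argument applies unchanged to continuous sources. We use this to give a self-contained proof for the vector Gaussian model as well.
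\end{abstract}

\section{Introduction}

A useful representation of data is short and retains what matters for prediction. The Information Bottleneck (IB) method~\cite{TPB} measures the first property by a rate, the \textit{complexity}, and the second by a mutual information, the \textit{relevance}. Estella Aguerri and Zaidi~\cite{EZ} extended the method to $K$ encoders that observe different views of the same target. Their main theorem, \cite[Theorem 1]{EZ}, is a single-letter description of all achievable tradeoffs when the views are independent given the target. Their variational bound, their algorithms and their Gaussian formula all start from it.

The proof in~\cite{EZ}, which is also the one in the later survey~\cite{ZES}, is a reduction to the theorem of Courtade and Weissman~\cite[Theorem 10]{CW} on the Chief Executive Officer (CEO) problem under logarithmic loss. The converse in~\cite{CW} is short. Achievability has two layers. The first is the Berger--Tung coding theorem, in which the decoder recovers the quantized sequences of all encoders. It is proved with covering, Markov and packing lemmas or, as in~\cite{YAG}, with random binning and the Slepian--Wolf theorem. For a fixed choice of test channels, however, a tuple in the claimed region may have rates too small for this recovery. The second layer therefore identifies the extreme points of the claimed polyhedron by submodularity, and dominates each of them by a Berger--Tung point with modified test channels. The same bound also arises as a channel coding rate with oblivious relays~\cite{SSSK,EZCS}. There it is obtained from relay coding theorems~\cite{SSSK,LKEC} in which a message and the quantization indices are decoded jointly.

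Relevance is a difference of two entropies, so there is no need to recover anything. In this paper we estimate the two entropies directly.

\subsection{Example: Noiseless Views}

Let $Y=(X_1,\ldots,X_K)$, a case discussed for two encoders in~\cite[Theorem 4]{CW}. The relevance of deterministic descriptions is then their joint entropy. If encoder $k$ sends a random hash of $X_k^n$ at rate $R_k$, this entropy per sample approaches
\[
\min_{\mc S\subseteq\{1,\ldots,K\}}\Big[\sum_{k\in\mc S}R_k+H(X_{\mc S^c})\Big].
\]
The general case turns out to be the same computation. Encoder $k$ hashes the output $U_k^n$ of a test channel, at the larger rate $R_k+H(U_k|X_k)$. The extra part of the hash is almost independent of the data. It can thus be agreed on beforehand and need not be sent.

\subsection{Main Contributions}

\begin{itemize}
\item We prove \cite[Theorem 1]{EZ} in full; see Section~\ref{sec:region}. One construction achieves every tuple of the region, for every $K$, with the given test channels and time-sharing variable. It uses no typical sets, decoding error analysis, elimination of auxiliary rates or submodularity.
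\item The construction places no restriction on the source alphabets. In Section~\ref{sec:gauss} we take advantage of this to recover the vector Gaussian region \cite[Theorem 2]{EZ}. The proof of the main theorem does not depend on that part.
\end{itemize}

The ingredients have well-known origins. Treating a hash value as shared randomness and then fixing it is the idea of Yassaee, Aref and Gohari~\cite{YAG}, whose method is the closest to ours. The collision estimate is that of privacy amplification~\cite{BBCM,Hayashi} and of the distributed leftover hash lemma~\cite{Wull,CY}. The minimum in the example is the convolution of an entropy function with a modular function studied by Mat\'u\v{s}~\cite{Matus}. The converse is that of~\cite{CW}, with slightly simpler auxiliary variables. Our contribution is the observation that the entropy of the enlarged hashes yields exactly the bound of the theorem, so that both layers above can be dropped. Every coding estimate that we use is proved below.

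\subsection{Notation}

Logarithms are natural. We write $[N]=\{1,\ldots,N\}$ and $\mc K=[K]$. For $\mc S\subseteq\mc K$, we let $\mc S^c=\mc K\setminus\mc S$ and $X_{\mc S}=(X_k)_{k\in\mc S}$. A block of $n$ samples is written $X_k^n=(X_{k,1},\ldots,X_{k,n})$, and $X_k^{\setminus i}$ is this block with sample $i$ deleted. Vectors and matrices are in boldface, $|\mb A|$ is a determinant, and $\preceq$ is the positive semidefinite order. Terms $o(\cdot)$ refer to $n\to\infty$ with everything else fixed.

\section{Problem Formulation}

The data are $n$ independent and identically distributed (i.i.d.) samples of $(Y,X_{\mc K})$, whose law is $p(y)\prod_{k}p(x_k|y)$. Encoder $k$ maps $X_k^n$, possibly using private randomness, to a description $J_k\in[M_k]$. A decoder maps $J_{\mc K}$ to an estimate $\hat Y^n$, and the relevance is $\frac1n I(Y^n;\hat Y^n)$.

As in~\cite{EZ}, the estimate may be soft, that is, a distribution on $\mc Y^n$. Every decoder satisfies $I(Y^n;\hat Y^n)\le I(Y^n;J_{\mc K})$. Equality holds when $\hat Y^n$ is the posterior of $Y^n$ given $J_{\mc K}$, since the posterior is a sufficient statistic. Hence \cite[Definition 1]{EZ} reads as follows.

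\begin{definition}
A tuple $(\Delta,R_1,\ldots,R_K)\in\mathbb R_+^{K+1}$ is achievable if, for some $n$ and some encoders,
\[
n\Delta\le I(Y^n;J_{\mc K})\qquad\text{and}\qquad \log M_k\le nR_k,\quad k\in\mc K .
\]
We denote by $\mc{RI}_{\mathrm{DIB}}$ the closure of the set of achievable tuples.
\end{definition}

\section{Relevance-Complexity Tradeoffs}

\subsection{Relevance-Complexity Region}\label{sec:region}

\begin{theorem}[{\cite[Theorem 1]{EZ}}]\label{th:main}
Let the source alphabets be finite. A tuple $(\Delta,R_1,\ldots,R_K)\in\mathbb R_+^{K+1}$ lies in $\mc{RI}_{\mathrm{DIB}}$ if and only if there are finite-valued $T,U_1,\ldots,U_K$ with joint law
\begin{equation}\label{eq:law}
p(t)\,p(y)\prod_{k\in\mc K}p(x_k|y)\,p(u_k|x_k,t)
\end{equation}
such that, for every $\mc S\subseteq\mc K$,
\begin{equation}\label{eq:region}
\Delta\le\sum_{k\in\mc S}\big[R_k-I(X_k;U_k|Y,T)\big]+I(Y;U_{\mc S^c}|T).
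\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{pf:main}.
\end{proof}

\begin{remark}
The encoders that we construct are stochastic, as~\cite{EZ} permits. Deterministic ones do as well. Indeed, if $\omega$ collects the private randomness, then $I(Y^n;J_{\mc K})\le I(Y^n;J_{\mc K}|\omega)$, so $\omega$ can be fixed without loss.
\end{remark}

\subsection{A Hashing Bound}

A \textit{random hash} into a finite set is a map whose values at distinct arguments are independent and uniform on that set. Hashes are always drawn independently of one another and of the variables to which they are applied.

\begin{lemma}\label{lem:hash}
Take $n$ i.i.d.\ copies of $(V_1,\ldots,V_K,W)$, where each $V_k$ is finite-valued and $W$ is arbitrary. Independently of these, draw random hashes $F_k:\mc V_k^n\to[N_k]$, and let $B_k=F_k(V_k^n)$.
\begin{enumerate}
\item[(a)] We have
\[
H(B_{\mc K}|W^n,F_{\mc K})\ge\min_{\mc S\subseteq\mc K}\Big[\sum_{k\in\mc S}\log N_k+nH(V_{\mc S^c}|W)\Big]-o(n).
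\]
\item[(b)] For a single variable $V$, if $N=\lfloor e^{n(1-\epsilon)H(V|W)}\rfloor$ with $0<\epsilon<1$, then $H(B|W^n,F)=\log N-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf:hash}.
\end{proof}

\subsection{Relevance-Complexity for the Vector Gaussian Model}\label{sec:gauss}

Now let $\mb X_k=\mb H_k\mb Y+\mb N_k$, where $\mb Y\sim\mc{CN}(\mb 0,\mb\Sigma_{\mb y})$ and the noises $\mb N_k\sim\mc{CN}(\mb 0,\mb\Sigma_k)$ are mutually independent, and $\mb\Sigma_k\succ\mb 0$.

\begin{theorem}[{\cite[Theorem 2]{EZ}}]\label{th:gauss}
For this model, a tuple $(\Delta,R_1,\ldots,R_K)\in\mathbb R_+^{K+1}$ lies in $\mc{RI}_{\mathrm{DIB}}$ if and only if there are matrices $\mb 0\preceq\mb\Omega_k\preceq\mb\Sigma_k^{-1}$ such that, for every $\mc S\subseteq\mc K$,
\[
\Delta\le\sum_{k\in\mc S}\Big[R_k+\log\big|\mb I-\mb\Sigma_k^{1/2}\mb\Omega_k\mb\Sigma_k^{1/2}\big|\Big]
+\log\Big|\mb I+\sum_{k\in\mc S^c}\mb\Sigma_{\mb y}^{1/2}\mb H_k^\dagger\mb\Omega_k\mb H_k\mb\Sigma_{\mb y}^{1/2}\Big|.
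\]
Gaussian test channels without time-sharing attain the whole region.
\end{theorem}
\begin{proof}
See Section~\ref{pf:gauss}.
\end{proof}

\begin{remark}
For invertible $\mb\Omega_k$, our test channel is equivalent to adding Gaussian noise of covariance $\mb\Omega_k^{-1}-\mb\Sigma_k$ to $\mb X_k$. The covariance $\mb\Sigma_k^{1/2}(\mb\Omega_k-\mb I)\mb\Sigma_k^{1/2}$ displayed in~\cite{EZ} appears to be a misprint, since it need not be positive semidefinite.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hash}}\label{pf:hash}

Put $N_{\mc S}=\prod_{k\in\mc S}N_k$. Fix a value $w$ of $W^n$ and a value $v=(v_1,\ldots,v_K)$ of $V_{\mc K}^n$. A tuple $v'$ that differs from $v$ exactly in the components $k\in\mc S$ has the same $K$ hash values as $v$ with probability $1/N_{\mc S}$. Such tuples agree with $v$ on $\mc S^c$, so their total mass given $w$ is at most $p(v_{\mc S^c}|w)$. Therefore
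\[
\E_{F_{\mc K}}\Pr\big[B_k=F_k(v_k)\text{ for all }k\,\big|\,W^n=w,F_{\mc K}\big]\le\sum_{\mc S\subseteq\mc K}\frac{p(v_{\mc S^c}|w)}{N_{\mc S}} .
\]
Apply Jensen's inequality to $-\log$ and average over $(v,w)$. This gives
\begin{equation}\label{eq:collision}
H(B_{\mc K}|W^n,F_{\mc K})\ge-\E\log\sum_{\mc S\subseteq\mc K}\frac{p(V^n_{\mc S^c}|W^n)}{N_{\mc S}} .
\end{equation}

For (a), let $m$ be the minimum in the statement, and let $E_{\mc S}=-\log p(V^n_{\mc S^c}|W^n)-nH(V_{\mc S^c}|W)$. The sum in~\eqref{eq:collision} is at most $2^K\exp(-m+\sum_{\mc S}|E_{\mc S}|)$. The claim follows because $\E|E_{\mc S}|=o(n)$, by the law of large numbers in $L^1$.

For (b), let $h=H(V|W)$. If $h=0$, then $N=1$ and there is nothing to prove. Otherwise, use~\eqref{eq:collision} and the bound $\theta\log(1+a)\le\log(1+a^\theta)\le a^\theta$, valid for $a\ge0$ and $0<\theta\le1$:
\[
0\le\log N-H(B|W^n,F)\le\E\log\big(1+Np(V^n|W^n)\big)\le\frac1\theta\Big(e^{\theta(1-\epsilon)h}\,\E\big[p(V|W)^\theta\big]\Big)^n .
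\]
The base of the last power equals $1$ at $\theta=0$, where its right derivative is $-\epsilon h<0$. It is thus smaller than $1$ for a small fixed $\theta>0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

\subsubsection{Achievability}
Suppose that~\eqref{eq:law} and~\eqref{eq:region} hold, and take $n$ i.i.d.\ copies of $(T,Y,X_{\mc K},U_{\mc K})$. Fix $0<\epsilon<1$ and put
\[
h_k=H(U_k|X_k,T),\qquad M_k=\lfloor e^{nR_k}\rfloor,\qquad L_k=\lfloor e^{n(1-\epsilon)h_k}\rfloor .
\]
Apply two random hashes to $U_k^n$, with outputs $J_k\in[M_k]$ and $Z_k\in[L_k]$. Together they form a random hash into $[M_k]\times[L_k]$. Let $C$ consist of $T^n$ and all $2K$ hash maps. Note that $C$ is independent of the data $(Y^n,X^n_{\mc K})$.

\textit{Step 1: The hashes carry enough information.}
By Lemma~\ref{lem:hash}(a) with $W=T$,
\[
H(J_{\mc K},Z_{\mc K}|C)\ge n\min_{\mc S}\Big[\sum_{k\in\mc S}\big(R_k+(1-\epsilon)h_k\big)+H(U_{\mc S^c}|T)\Big]-o(n).
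\]
Since $(J_k,Z_k)$ is a function of $(U_k^n,C)$,
\[
H(J_{\mc K},Z_{\mc K}|Y^n,C)\le n\sum_{k\in\mc K}H(U_k|Y,T).
\]
Subtract the second bound from the first. By~\eqref{eq:law},
\[
h_k-H(U_k|Y,T)=-I(X_k;U_k|Y,T),\qquad
H(U_{\mc S^c}|T)-\sum_{k\in\mc S^c}H(U_k|Y,T)=I(Y;U_{\mc S^c}|T).
\]
These are the terms of~\eqref{eq:region}, and so
\begin{equation}\label{eq:enough}
I(Y^n;J_{\mc K},Z_{\mc K}|C)\ge n\Big(\Delta-\epsilon\sum_kh_k\Big)-o(n).
\end{equation}

\textit{Step 2: The hash $Z_k$ is almost independent of the data.}
By Lemma~\ref{lem:hash}(b) with $W=(X_k,T)$, we have $\log L_k-H(Z_k|X_k^n,C)\to0$; the other hash maps in $C$ are independent of the variables involved. This difference is the mean relative entropy of $p(z_k|X_k^n,C)$ with respect to the uniform law. By Pinsker's inequality, their mean total variation distance $\delta_k$ also tends to $0$. Using a maximal coupling and private randomness, generate from $(Z_k,X_k^n,C)$ a variable $\tilde Z_k$ that is exactly uniform on $[L_k]$ given $(X_k^n,C)$ and satisfies $\Pr[\tilde Z_k\ne Z_k]=\delta_k$. Fano's inequality gives
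\begin{equation}\label{eq:fano}
H(Z_k|\tilde Z_k)\le\log2+\delta_k\log L_k=o(n).
\end{equation}

\textit{Step 3: Fix everything that is independent of the data.}
Each pair $(J_k,\tilde Z_k)$ is produced from $(X_k^n,C)$ and private randomness, and $\tilde Z_k$ is uniform given $(X_k^n,C)$. Given the data, the law of $(C,\tilde Z_{\mc K},J_{\mc K})$ is therefore
\[
p(c)\prod_{k\in\mc K}\frac1{L_k}\,p(j_k|x_k^n,\tilde z_k,c).
\]
Thus $(C,\tilde Z_{\mc K})$ is independent of the data, and each of its values specifies $K$ separate encoders $p(j_k|x_k^n,\tilde z_k,c)$ with $\log M_k\le nR_k$. Averaged over these values, the information that the descriptions carry about $Y^n$ is
\[
I(Y^n;J_{\mc K}|\tilde Z_{\mc K},C)=I(Y^n;J_{\mc K},\tilde Z_{\mc K}|C)\ge I(Y^n;J_{\mc K},Z_{\mc K}|C)-\sum_kH(Z_k|\tilde Z_k).
\]
By~\eqref{eq:enough} and~\eqref{eq:fano}, some value gives relevance at least $\Delta-\epsilon\sum_kh_k-o(1)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that the tuple lies in $\mc{RI}_{\mathrm{DIB}}$.

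\subsubsection{Converse}
Consider encoders that achieve $(\Delta,R_1,\ldots,R_K)$. The $J_k$ are independent given $Y^n$, and $H(J_{\mc K})\le\sum_{k\in\mc S}nR_k+H(J_{\mc S^c})$. Hence
\begin{equation}\label{eq:conv}
n\Delta\le H(J_{\mc K})-\sum_{k\in\mc K}H(J_k|Y^n)\le\sum_{k\in\mc S}\big[nR_k-H(J_k|Y^n)\big]+I(Y^n;J_{\mc S^c}).
\end{equation}
The samples $X_{k,1},\ldots,X_{k,n}$ are independent given $Y^n$, and $Y_1,\ldots,Y_n$ are independent. The chain rule then yields
\begin{equation}\label{eq:single}
H(J_k|Y^n)\ge\sum_{i=1}^nI(X_{k,i};J_k|Y^n),\qquad
I(Y^n;J_{\mc S^c})\le\sum_{i=1}^nI(Y_i;J_{\mc S^c}|Y^{\setminus i}).
\end{equation}
Let $Q$ be uniform on $[n]$ and independent of everything else. Set
\[
T=(Q,Y^{\setminus Q}),\qquad Y=Y_Q,\qquad X_k=X_{k,Q},\qquad U_k=J_k .
\]
Given $T$, the tuple $(Y,X_{\mc K})$ has the source law, and the blocks $X_1^{\setminus Q},\ldots,X_K^{\setminus Q}$ are independent of it and of one another. They act as private randomness for the encoders, so~\eqref{eq:law} holds. Substituting~\eqref{eq:single} into~\eqref{eq:conv} and dividing by $n$ gives~\eqref{eq:region}.

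\subsubsection{Passing to the closure}
It remains to check that the tuples satisfying~\eqref{eq:law} and~\eqref{eq:region} form a closed set. This is the usual cardinality argument. Let $\mc G\subset\mathbb R^{2^K}$ be the set of vectors with entries
\[
g_{\mc S}=I(Y;U_{\mc S^c})-\sum_{k\in\mc S}I(X_k;U_k|Y)
\]
that arise from~\eqref{eq:law} with constant $T$. Fix $k$ and vary the weights $p(u_k)$, keeping the law of all other variables given $U_k$ fixed. The marginal $p(x_k)$, the entropy $H(X_k|Y,U_k)$ and the entropies $H(Y|U_{\mc A})$ with $k\in\mc A\subseteq\mc K$ are linear in the weights. By Carath\'eodory's theorem, they can all be preserved with at most $|\mc X_k|+2^K$ nonzero weights. Preserving $p(x_k)$ preserves both the form~\eqref{eq:law} and the joint law of the variables other than $U_k$, so $g$ is unchanged.

Doing this for each $k$ shows that $\mc G$ is a continuous image of a compact set of channels. Its convex hull, which is what allowing $T$ produces, is therefore compact. The tuples in question are those with $\Delta\le\sum_{k\in\mc S}R_k+g_{\mc S}$ for all $\mc S$, for some $g$ in this hull. They form a closed set. \qed

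\subsection{Proof of Theorem~\ref{th:gauss}}\label{pf:gauss}

The achievability argument above used finiteness only of the $U_k$, and~\eqref{eq:conv}--\eqref{eq:single} used finiteness only of the $J_k$. Both therefore apply to Gaussian sources.

For the converse we use the matrices chosen in~\cite{EZ}, which go back to~\cite{EU}, but we compute the Fisher information by direct differentiation. We also need the following form of Stam's inequality~\cite{Stam}. We prove it by the transport method of~\cite{CE}, with the Knothe--Rosenblatt map used as in~\cite{Rioul}. In the lemma, subscripts index coordinates and $\gamma$ denotes a standard Gaussian density.

\begin{lemma}\label{lem:stam}
Let $\mb Y$ be a real standard Gaussian vector, and let $I(\mb Y;V)<\infty$. Suppose that, for almost every $v$, the conditional density $f(\cdot|v)$ of $\mb Y$ is positive, continuously differentiable and bounded by a multiple of $\gamma$. If $\bxi=-\nabla_{\mb y}\log f(\mb Y|V)$ is square integrable, then
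\[
I(\mb Y;V)\le\tfrac12\log\big|\E[\bxi\bxi^\tr]\big| .
\]
\end{lemma}
\begin{proof}
Let $F_i$ be the conditional distribution function of $Y_i$ given $(Y_1,\ldots,Y_{i-1},V)$, and let $\Phi$ be the standard normal distribution function. Put $W_i=\Phi^{-1}(F_i(Y_i))$. Then $\mb W$ is standard Gaussian. Moreover, $W_i$ does not depend on $y_j$ for $j>i$, it has a continuous positive derivative $\partial_iW_i$ in $y_i$, and $f(\mb Y|V)=\gamma(\mb W)\prod_i\partial_iW_i$. Since $\E\log\gamma(\mb W)=\E\log\gamma(\mb Y)$,
\[
I(\mb Y;V)=\E\log\prod_i\partial_iW_i\le\log\prod_i\E[\partial_iW_i].
\]
For $j\ge i$, integration by parts in $y_j$ gives $\E[W_i\xi_j]=\E[\partial_jW_i]$. To justify this, note that $W_if$ and $W_i\xi_jf$ are integrable on almost every line parallel to the $j$th axis. The boundary terms thus vanish along suitable sequences tending to $\pm\infty$, and monotone convergence applies to $\partial_jW_i\ge0$.

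It follows that $\mb D=\E[\mb W\bxi^\tr]$ is triangular and that $I(\mb Y;V)\le\log|\mb D|$. Finally, $\E[\bxi\bxi^\tr]-\mb D^\tr\mb D$ is the second moment matrix of $\bxi-\mb D^\tr\mb W$. It is positive semidefinite, so $|\mb D|^2\le|\E[\bxi\bxi^\tr]|$.
\end{proof}

Write the target as $\mb\Sigma_{\mb y}^{1/2}$ times a standard vector, and multiply $\mb X_k$ by $\mb\Sigma_k^{-1/2}$. The views depend on the standard vector only through the target, so taking that vector as the new target leaves the relevance unchanged. We may thus assume that $\mb X_k=\mb G_k\mb Y+\mb N_k$, with $\mb Y$ and $\mb N_k$ standard and $\mb G_k=\mb\Sigma_k^{-1/2}\mb H_k\mb\Sigma_{\mb y}^{1/2}$. With $\mb B_k=\mb\Sigma_k^{1/2}\mb\Omega_k\mb\Sigma_k^{1/2}$, the claimed conditions become $\mb 0\preceq\mb B_k\preceq\mb I$ and
\begin{equation}\label{eq:white}
\Delta\le\sum_{k\in\mc S}\big[R_k+\log|\mb I-\mb B_k|\big]+\log\Big|\mb I+\sum_{k\in\mc S^c}\mb G_k^\dagger\mb B_k\mb G_k\Big|,\qquad\mc S\subseteq\mc K .
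\end{equation}
They define a closed set of tuples, because the $\mb B_k$ range over a compact set and the right side is upper semicontinuous.

\subsubsection{Achievability}
Taking $\mc S=\{k\}$ in~\eqref{eq:white} forces $\mb B_k\prec\mb I$. Let $\mb U_k=\mb B_k^{1/2}\mb X_k+(\mb I-\mb B_k)^{1/2}\mb N_k'$, with new independent standard noises $\mb N'_k$. Then $\mb U_k$ equals $\mb B_k^{1/2}\mb G_k\mb Y$ plus standard noise, so
\[
I(\mb X_k;\mb U_k|\mb Y)=-\log|\mb I-\mb B_k|,\qquad
I(\mb Y;\mb U_{\mc S^c})=\log\Big|\mb I+\sum_{k\in\mc S^c}\mb G_k^\dagger\mb B_k\mb G_k\Big| .
\]
Thus~\eqref{eq:white} is~\eqref{eq:region} with constant $T$. Quantize each $\mb U_k$ by nested finite partitions that generate the Borel sets. The first mutual information does not increase, and the second converges to its unquantized value. The achievability part of Section~\ref{pf:main}, applied to the quantized variables, shows that the tuple lies in the closed set $\mc{RI}_{\mathrm{DIB}}$.

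\subsubsection{Converse}
An achievable tuple satisfies~\eqref{eq:law} and~\eqref{eq:region} for some $T$ and some finite-valued $U_k$. Pass to real coordinates, scaled so that $\mb Y$ and the $\mb N_k$ are real standard Gaussian vectors. Define
\[
\hat{\mb N}_k=\E[\mb N_k|\mb Y,U_k,T],\qquad\mb B_k=\E[\hat{\mb N}_k\hat{\mb N}_k^\tr].
\]
The error $\mb N_k-\hat{\mb N}_k$ has covariance $\mb I-\mb B_k$, so $\mb 0\preceq\mb B_k\preceq\mb I$. Since the Gaussian law maximizes differential entropy for a given covariance,
\begin{equation}\label{eq:g1}
I(\mb X_k;U_k|\mb Y,T)=h(\mb N_k)-h(\mb N_k|\mb Y,U_k,T)\ge-\tfrac12\log|\mb I-\mb B_k| .
\end{equation}

The density of $\mb Y$ given $V=(U_{\mc S^c},T)$ is proportional to $\gamma(\mb y)\prod_{k\in\mc S^c}p(u_k|\mb y,t)$, where
\[
p(u_k|\mb y,t)=\int p(u_k|\mb x,t)\,\gamma(\mb x-\mb G_k\mb y)\,d\mb x .
\]
When $p(u_k|t)>0$, this function of $\mb y$ is positive, smooth and at most $1$. Differentiating under the integral gives $\nabla_{\mb y}\log p(U_k|\mb Y,T)=\mb G_k^\tr\hat{\mb N}_k$. Hence $\bxi=\mb Y-\sum_{k\in\mc S^c}\mb G_k^\tr\hat{\mb N}_k$. Given $(\mb Y,T)$, the $\hat{\mb N}_k$ are independent and have mean zero, so the terms of $\bxi$ are uncorrelated. Also, $I(\mb Y;V)=I(\mb Y;U_{\mc S^c}|T)$ is finite. Lemma~\ref{lem:stam} now gives
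\begin{equation}\label{eq:g2}
I(\mb Y;U_{\mc S^c}|T)\le\tfrac12\log\Big|\mb I+\sum_{k\in\mc S^c}\mb G_k^\tr\mb B_k\mb G_k\Big| .
\end{equation}
Substituting~\eqref{eq:g1} and~\eqref{eq:g2} into~\eqref{eq:region} yields the real form of~\eqref{eq:white}.

To return to complex matrices, let $\mb O$ denote the orthogonal matrix of multiplication by $\sqrt{-1}$ in the relevant dimension, so that $\mb O\mb G_k=\mb G_k\mb O$. Replacing every $\mb B_k$ by $\mb O^\tr\mb B_k\mb O$ leaves the determinants in~\eqref{eq:g1} and~\eqref{eq:g2} unchanged. By concavity of the log-determinant, replacing every $\mb B_k$ by $\frac12(\mb B_k+\mb O^\tr\mb B_k\mb O)$ does not decrease them. These averages commute with $\mb O$, so they represent Hermitian matrices between $\mb 0$ and $\mb I$. The determinant of the real representation of a Hermitian matrix is the square of its complex determinant. This gives~\eqref{eq:white}. \qed

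\end{document}
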